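# Revisiting the Three Phases of Meta Reweighting: A Short Proof from Signs and Finite Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Holtz, Mishne and Cloninger (2025) describe meta reweighting of a wide network under label noise by a three-phase theorem. We give a short, self-contained proof of its conclusions. We read off the sign of the exact weight update and control the network by one bound on the length of its trajectory, valid for all weight sequences and all times. No linearized network, Taylor expansion or convergence rate is needed.

The original proof uses a convergence assumption that appears in its appendix but not in the theorem. We use a weaker form of it, and only for the final bound on the clean-subset error. A three-point example shows that this bound is false without an additional assumption, so the statement as printed cannot be proved.

## 1 Introduction

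An over-parameterized network will fit wrong labels along with correct ones. Meta reweighting tries to prevent this by giving every training sample a weight and adjusting the weights to lower the loss on a small trusted set (Ren et al., 2018; Shu et al., 2019).

Zhang et al. (2025, Theorem 1) explain the method in the neural tangent kernel (NTK) regime. Suppose the kernel is positive within classes and negative across them. Then the weights first separate clean from noisy samples, and the noisy weights stay at zero until the trusted set is nearly fitted. After that there is no guarantee.

Their proof is the only one known to us. It imports a Jacobian estimate from Zhai et al. (2023), compares the network with its linearization, and expands the hypergradient in each of the first two phases. It controls the first phase by an exponential growth bound and the second by a spectral contraction. Its last step introduces a further hypothesis on the clean-subset residuals, their Assumption 5. Appendix A discusses other related work.

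In this paper we replace that chain of approximations by an argument about the actual iterates. The contributions are as follows.

- **A shorter proof.** Both phases follow from one exact identity and one length bound. The only result we quote is the standard bound on the norm of a Gaussian matrix.
- **Weaker hypotheses.** The required width does not depend on the step sizes. The early phase and an explicit criterion for filtering hold without any convergence assumption.
- **A correction.** Without a convergence assumption, a noisy weight can become positive while the clean-subset error is still bounded below by a constant.

### 1.1 Notations

The training set is $(x_i,y_i)_{i=1}^n$ and the clean subset is $(x_j^v,y_j^v)_{j=1}^m$. Both are fixed, and $S$ is the set of all their inputs. Inputs lie in the unit ball of $\mathbb R^d$, and labels are $\pm1$. The true class of $x$ is $y^*(x)$, so $y_j^v=y^*(x_j^v)$. Sample $i$ is *clean* if $y_i$ equals $y_i^*:=y^*(x_i)$, and *noisy* otherwise.

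The residuals of a network $f_\theta$ are $u_i(\theta)=f_\theta(x_i)-y_i$ and $u_j^v(\theta)=f_\theta(x_j^v)-y_j^v$. Gradients of $f_\theta$ are taken in $\theta$. We write $z_+=\max\{z,0\}$ and $\operatorname{clip}(z)=\min\{1,z_+\}$.

## 2 Background and Meta Reweighting Framework

We use the algorithm of Zhang et al. (2025, Section 2) with the squared loss. It starts from $w_0^i=1/2$ and has step sizes $\eta,\alpha>0$. Put $\beta=\alpha\eta$.

**Pseudo update step.** A weight vector $w$ determines the trial parameters
$$
\widehat\theta_t(w)=\theta_t-\eta\sum_{i=1}^n w^i u_i(\theta_t)\nabla f_{\theta_t}(x_i),
\qquad \widehat\theta_t:=\widehat\theta_t(w_t).
\tag{1}
$$

**Reweighting parameter update.** The weights take a clipped gradient step on the clean-subset loss:
$$
w_{t+1}^i=\operatorname{clip}\Big(w_t^i-\alpha\,\frac{\partial}{\partial w^i}\Big|_{w=w_t}\sum_{j=1}^m\tfrac12u_j^v\big(\widehat\theta_t(w)\big)^2\Big).
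\tag{2}
$$
The loss is summed over $j$, as in their equation (1) and their formula for $T_1$.

**Classifier parameter update.** The new weights give $\theta_{t+1}=\widehat\theta_t(w_{t+1})$.

## 3 Theoretical Analysis

The network has $L\ge1$ hidden layers. With $x^0=x$ and $d_0=d$,
$$
h^{l+1}=\frac{A^l}{\sqrt{d_l}}x^l+b^l,\qquad x^{l+1}=\sigma(h^{l+1}),\qquad f_\theta(x)=h^{L+1}.
$$
At initialization, $A^L$ and $b^L$ are zero and all other parameters are independent standard Gaussians. Define
$$
K_{\theta,\theta'}(x,x')=\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle,
\qquad
G_{\theta,\theta'}(x,x')=y^*(x)y^*(x')K_{\theta,\theta'}(x,x').
$$
The initial NTK is $K^{(0)}=K_{\theta_0,\theta_0}$. Its infinite-width limit is $K$, and $\mathbf K=(K(x_i,x_k))_{i,k\le n}$. The first three assumptions are those of Zhang et al.

**Assumption 1.** The activation $\sigma$ is Lipschitz and has a Lipschitz derivative.

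**Assumption 2.** All hidden layers have width $\widetilde d$, the vectors $\nabla f_{\theta_0}(x_i)$ are linearly independent, and $\mathbf K$ is positive definite.

**Assumption 3.** For a constant $\gamma>0$, we have $y^*(x)y^*(x')K^{(0)}(x,x')>\gamma$ for all $x,x'\in S$.

For the convergence assumption, fix a constant $C_0\ge0$. Define a tolerance and the *overshoot* on the clean subset by
$$
\tau=C_0(\eta+\widetilde d^{-1/4}),\qquad
\omega_t=\max_j\big(y_j^vf_{\theta_t}(x_j^v)-1\big)_+ .
$$

**Assumption 4.** (i) $\omega_t\le\tau$ for all $t$. (ii) Either $\liminf_{t\to\infty}\|u^v(\theta_t)\|_\infty\le\tau$, or every $(x_j^v,y_j^v)$ belongs to the training set.

Assumptions 3 and 4 concern random objects. Our probability statements mean that, outside an event of probability at most $\delta$, the conclusions hold whenever the assumptions do.

### 3.1 Learning Dynamics

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $\beta_0>0$. There are $\widetilde\eta,C>0$, depending only on $\sigma$, $L$, the data, $\gamma$ and $\beta_0$, with the following property. For every $\delta>0$ there is $D$ such that, if $\widetilde d\ge D$, then with probability at least $1-\delta$ the statements below hold for all $\eta\le\widetilde\eta$ and $\alpha\ge\beta_0/\eta$.*

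*Let $T_1=\lfloor1+(m\alpha\eta\gamma)^{-1}\rfloor$, and let $T_2\le\infty$ be the first $t>T_1$ with*
$$
\|u^v(\theta_t)\|_\infty\le C(\eta+\omega_t)+\tau.
\tag{3}
$$

1. *(Early phase) For $t\le T_1$, clean weights lie in $[1/2,1]$ and noisy weights lie in $[0,1/2]$. At time $T_1$ they equal $1$ and $0$, respectively.*
2. *(Filtering phase) All noisy weights are zero for $T_1\le t\le T_2$. If Assumption 4 holds, then $T_2$ is finite and*
$$
\|f_{\theta_{T_2}}(x^v)-y^v\|_\infty\le C\eta+(C+1)\tau=O(\eta+\widetilde d^{-1/4}).
$$
3. *(Post-filtering phase) Assumptions 1–3 do not guarantee that noisy weights remain zero after $T_2$.*

The proof, given in Appendix B, starts by writing (2) in signed variables. Put
$$
a_i(t)=-y_i^*u_i(\theta_t),\qquad r_j(\theta)=-y_j^vu_j^v(\theta).
$$
By (1), $\partial\widehat\theta_t(w)/\partial w^i=-\eta u_i(\theta_t)\nabla f_{\theta_t}(x_i)$. The chain rule therefore gives the exact identity
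$$
w_{t+1}^i=\operatorname{clip}\big(w_t^i+\beta\,a_i(t)\,g_i(t)\big),
\qquad
g_i(t)=\sum_{j=1}^mG_{\theta_t,\widehat\theta_t}(x_i,x_j^v)\,r_j(\widehat\theta_t).
\tag{4}
$$

Whatever the weights are, the parameters travel a bounded total distance, so $G$ stays positive. Initially $r_j=1$, while $a_i=1$ on clean samples and $a_i=-1$ on noisy ones. This gives the early phase. The factor $g_i$ then stays positive until (3) holds, and it remains to check that $a_i$ stays negative on noisy samples.

### 3.2 The Convergence Assumption

**Relation to the original assumption.** Assumption 5 of Zhang et al. (2025, Appendix B.2) expresses each $u_j^v$ as a finite sum of decaying exponentials. It requires the sign of $u_j^v$ to be constant from the first time that $|u_j^v|\lesssim\eta+\widetilde d^{-1/4}$. The implied constant is unspecified. We read it as large enough to cover the change in one step, which is $O(\eta)$ by Lemma 3.

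A residual then cannot cross zero before or on entering this band, and the assumption forbids a later crossing. Hence $\omega_t=0$ for all $t$, and $u^v(\theta_t)\to0$. So Assumption 4 holds with $C_0=0$, and Theorem 1 gives every conclusion of the original theorem, with the error improved to $C\eta$. Allowing $C_0>0$ also covers residuals that have these two properties only up to an error $O(\eta+\widetilde d^{-1/4})$.

**Necessity of an additional assumption.** The printed theorem lists only Assumptions 1–3. These do not suffice, even when the clean subset is balanced and is part of the training set.

**Proposition 1.** *There are an activation satisfying Assumption 1, a data set with $d=L=1$, $n=3$, $m=2$, and a constant $c>0$ with the following properties. One training sample is noisy. The other two have opposite classes and form the clean subset. For each $\beta_0>0$ there is $\eta_0>0$ such that, with probability tending to one as $\widetilde d\to\infty$:*

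1. *Assumptions 2 and 3 hold.*
2. *For all $\eta\le\eta_0$ and $\alpha\ge\beta_0/\eta$, the noisy weight is positive at some time $t^*>T_1$, and $\|u^v(\theta_t)\|_\infty\ge c$ for all $t<t^*$.*

In this example, no choice of $T_2$ gives both filtering up to $T_2$ and an error $O(\eta+\widetilde d^{-1/4})$ at $T_2$. The proof is in Appendix C.

## 4 Conclusions

The three-phase description follows from the sign of the exact hypergradient and the finite length of reweighted gradient descent. Under the kernel assumptions alone, filtering lasts until the clean-subset error is comparable to the learning rate plus the overshoot. The error bound of Zhang et al. follows when the overshoot is small and the clean subset can be fitted. Without an additional assumption, that bound can fail.

## Appendix A. Previous Studies

**Meta reweighting.** The interpretation of the hypergradient as an inner product of training and validation gradients goes back to Ren et al. (2018). The three-phase picture and its sign mechanism are due to Zhang et al. (2025), who also derive (4) in unsigned form before approximating it. Their filtering argument asserts that clean weights stay at one and that clean residuals shrink monotonically. Ours needs neither assertion. Ivanova and Ablin (2023) study fast weight updates on the simplex and show that they tend to produce sparse weights.

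**Wide networks.** Lemma 1 is a standard kind of estimate (Jacot et al., 2018; Lee et al., 2019). The use of a zero output layer to control the Jacobian comes from Zhai et al. (2023), whose all-time analysis assumes that the weights have positive limits. Lemma 3 allows arbitrary weights in $[0,1]$.

**Products of projections.** In finite dimension, successive orthogonal projections onto members of a finite family of subspaces are known to trace a path of finite length. See Beyn and Elsner (1997), Vladimirov et al. (2000) and, for Hilbert spaces, Güntürk and Thao (2019). A norm that decreases in proportion to the length of each step is the idea of $\ell$-paracontractivity in the first two papers. Induction on the number of distinct projections goes back at least to Amemiya and Ando (1965). Lemma 2 is a form of these results, and we include a full proof.

## Appendix B. Proof of Theorem 1

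### B.1 Finite Length of the Trajectory

**Lemma 1.** *For each fixed $R$, as $\widetilde d\to\infty$,*
$$
\sup_{\|\theta-\theta_0\|,\,\|\theta'-\theta_0\|\le R}\ \max_{x,x'\in S}\big|K_{\theta,\theta'}(x,x')-K(x,x')\big|\to0
\quad\text{in probability.}
$$

*Proof.* Let $\Sigma^l(x,x')=1+\langle x^l,x'^l\rangle/d_l$. Since the output layer starts at zero, $K^{(0)}=\Sigma^L$. Given layer $l$, the coordinates of $h^{l+1}$ are independent $N(0,\Sigma^l)$ vectors indexed by $S$. Thus $\Sigma^{l+1}$ has conditional mean $\Psi(\Sigma^l)$, where
$$
\Psi(\Sigma)(x,x')=1+\mathbb E_{z\sim N(0,\Sigma)}[\sigma(z_x)\sigma(z_{x'})].
$$
As $\sigma$ is Lipschitz, $\Psi$ is continuous, and the conditional variances are $O(1/\widetilde d)$ for bounded $\Sigma^l$. Chebyshev's inequality and induction give $K^{(0)}\to K=\Psi^L(\Sigma^0)$ in probability.

A standard Gaussian $N\times N'$ matrix has operator norm at most $\sqrt N+\sqrt{N'}+s$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). So, with probability tending to one, all $A^l$ and $b^l$ have norm at most $4\sqrt{\widetilde d}$ throughout the ball. Let $\partial$ be the derivative along a unit direction in the hidden parameters. Then $\partial x^0=0$ and
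$$
\frac{\|x^{l+1}\|}{\sqrt{\widetilde d}}\le|\sigma(0)|+4\operatorname{Lip}(\sigma)\Big(\frac{\|x^l\|}{\sqrt{d_l}}+1\Big),
\qquad
\|\partial x^{l+1}\|\le\operatorname{Lip}(\sigma)\Big(\frac{\|x^l\|}{\sqrt{d_l}}+1+4\|\partial x^l\|\Big).
$$
Hence $\|x^L\|/\sqrt{\widetilde d}$ and $\|\partial x^L\|$ are $O(1)$ on the ball. The output-layer gradient $(x^L/\sqrt{\widetilde d},1)$ is therefore bounded and varies by $O(R/\sqrt{\widetilde d})$. The hidden-layer gradient has norm $O(R/\sqrt{\widetilde d})$, because $\partial f=A^L\partial x^L/\sqrt{\widetilde d}$ and $\|A^L\|\le R$. Thus $K_{\theta,\theta'}-K^{(0)}\to0$ uniformly on the ball. ∎

**Lemma 2.** *For every positive definite matrix $\mathbf K$ there is a seminorm $V$ such that*
$$
V(u-\mathbf KWu)\le V(u)-\|Wu\|_1
$$
*for all vectors $u$ and all diagonal $W\ge0$ with $\operatorname{tr}(\mathbf KW)\le1$.*

*Proof.* Measure distances using the inner product $u^\top\mathbf K^{-1}u'$. Then
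$$
P_iu=u-(u_i/\mathbf K_{ii})\mathbf Ke_i
$$
is the orthogonal projection onto $H_i=\{u:u_i=0\}$. A *path* is obtained by applying finitely many of these projections in succession.

We claim that a path using at most $k$ distinct indices has length at most $c_k$ times its longest step, with $c_k$ depending only on $\mathbf K$. Take $c_0=0$. Suppose a path uses exactly the indices in a set $I$ of size $k$, and put $c=c_{k-1}+1$. Let $h$ be the distance to $H=\bigcap_{i\in I}H_i$. Equivalence of norms on the quotient by $H$ gives $h\le\kappa\max_{i\in I}\operatorname{dist}(\cdot,H_i)$, with $\kappa$ depending only on $\mathbf K$.

Cut the path into consecutive blocks, each ending as soon as it has used all of $I$, and a remainder that uses fewer indices. Consider a block from $u$ to $u'$ of length $\ell$. By induction, its longest step is at least $\ell/c$. It meets every $H_i$ with $i\in I$, so $h(u)\le\kappa\ell$. By Pythagoras, each step lowers $h^2$ by its squared length. Therefore
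$$
\ell^2/c^2\le h(u)^2-h(u')^2\le2\kappa\ell\,\big(h(u)-h(u')\big).
$$
So $\ell\le2\kappa c^2(h(u)-h(u'))$, and these bounds telescope over the blocks. The initial value of $h$ is at most $\kappa c$ times the longest step of the first block. Adding the remainder proves the claim with $c_k=2\kappa^2c^3+c$.

No step is longer than the norm of the starting point. Hence the paths from a given $u$ have bounded length. Give a step $z\mapsto P_iz$ the cost $|z_i|/\mathbf K_{ii}$, which is its length divided by $\sqrt{\mathbf K_{ii}}$. Let $V(u)$ be the supremum of the total cost over paths from $u$. It is finite and is a supremum of seminorms, so it is a seminorm. Prepending a step shows that
$$
V(P_iu)\le V(u)-|u_i|/\mathbf K_{ii}.
$$
Finally, with $p_i=W_{ii}\mathbf K_{ii}$, we have $u-\mathbf KWu=(1-\sum_ip_i)u+\sum_ip_iP_iu$. Convexity of $V$ gives the result. ∎

**Constants.** Let $V_I$ be the seminorm for the principal submatrix $\mathbf K_{II}$. Choose $\Lambda\ge1$ with $V_I\le\frac\Lambda2\|\cdot\|_\infty$ for all nonempty $I$, and set
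$$
M=1+\max_{S\times S}|K|,\qquad R=M\Lambda+1,\qquad B=2nM^2\Lambda,\qquad \epsilon=\min\{1/\Lambda,\gamma/8\}.
$$
Take $\widetilde\eta$ small enough that $B\widetilde\eta\,(1+(m\beta_0\gamma)^{-1})\le1/6$.

Let $\mathcal B$ be the closed ball of radius $R$ about $\theta_0$. By Lemma 1, for $\widetilde d\ge D(\delta)$, with probability at least $1-\delta$ we have $|K_{\theta,\theta'}-K|\le\epsilon$ on $S\times S$ for all $\theta,\theta'\in\mathcal B$. The rest of the proof is deterministic on this event.

Since $|K_{\theta,\theta'}-K^{(0)}|\le2\epsilon$, Assumption 3 gives
$$
\tfrac34\gamma\le G_{\theta,\theta'}(x,x')\le M
\qquad(\theta,\theta'\in\mathcal B,\ x,x'\in S).
\tag{5}
$$
Define the *size* of the step from $\theta_t\in\mathcal B$ to $\widehat\theta_t(w)$ to be $\eta\sum_iw^i|u_i(\theta_t)|$. Write $\mu_t$ for the size of the actual step, which has $w=w_{t+1}$. By (5), a step moves the parameters by at most $M$ times its size. If it ends in $\mathcal B$, the mean value theorem gives, for each $x\in S$, a point $\xi\in\mathcal B$ with
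$$
f_{\widehat\theta_t(w)}(x)-f_{\theta_t}(x)=-\eta\sum_iK_{\xi,\theta_t}(x,x_i)\,w^iu_i(\theta_t).
\tag{6}
$$
So each prediction on $S$ also changes by at most $M$ times the size.

**Lemma 3.** *All $\theta_t$ and $\widehat\theta_t$ lie in $\mathcal B$, and each actual or pseudo step changes every prediction on $S$ by at most $B\eta$. If $w_{s+1},\dots,w_t$ vanish outside a set $I$, then*
$$
\sum_{k=s}^{t-1}\mu_k\le\Lambda\max_{i\in I}|u_i(\theta_s)|,
\tag{7}
$$
*where an empty maximum is zero. In particular, $\sum_{k\ge0}\mu_k\le\Lambda$.*

*Proof.* Suppose inductively that $\theta_0,\dots,\theta_t\in\mathcal B$. For $s\le k<t$, put $W=\eta\operatorname{diag}(w_{k+1}^i)_{i\in I}$. Then $\operatorname{tr}(\mathbf K_{II}W)\le\eta nM\le1$, and (6) gives
$$
u_I(\theta_{k+1})=u_I(\theta_k)-\mathbf K_{II}Wu_I(\theta_k)+e,\qquad\|e\|_\infty\le\epsilon\mu_k.
$$
Since $V_I(e)\le\mu_k/2$, Lemma 2 shows that $V_I(u_I)$ falls by at least $\mu_k/2$. Summing proves (7) up to time $t$.

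Take $s=0$ and $I=\{1,\dots,n\}$. As $|u_i(\theta_0)|=1$, we get $\sum_{k<t}\mu_k\le\Lambda$. Hence $\|\theta_t-\theta_0\|\le M\Lambda$ and $|u_i(\theta_t)|\le2M\Lambda$. The next actual or pseudo step thus has size at most $B\eta/M$. It moves the parameters by at most $B\eta\le1$, so it ends in $\mathcal B$ and changes each prediction by at most $B\eta$. ∎

### B.2 Early Phase

The initial predictions are zero. By Lemma 3, the predictions at $\theta_t$ for $t\le T_1$, and at $\widehat\theta_t$ for $t<T_1$, have absolute value at most $B\eta T_1\le1/6$. At these times $r_j\ge5/6$, clean samples have $a_i\ge5/6$, and noisy samples have $a_i\le-5/6$.

By (5), each of the first $T_1$ increments in (4) is positive for a clean sample and negative for a noisy one. Its magnitude is at least
$$
\beta\cdot\tfrac56\cdot m\cdot\tfrac34\gamma\cdot\tfrac56>\tfrac12m\beta\gamma.
$$
The weights start at $1/2$, and $T_1>(m\beta\gamma)^{-1}$. They therefore move monotonically to $1$ and $0$, respectively, and arrive by time $T_1$. This proves part 1.

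### B.3 Filtering Phase

Set
$$
\rho_0=\tfrac12R^{-n},\qquad \Delta=\frac{\gamma\rho_0}{3nM},\qquad C_1=\frac{B}{\beta_0\Delta^2}.
$$
By (5), $M\ge3\gamma/4$, so $2\Delta\le\rho_0\le1/2$.

**Lemma 4.** *Let $T_1<T\le\infty$. If $g_i(t)\ge C_1\eta$ for all $i$ and all $T_1\le t<T$, then the noisy weights vanish for $T_1\le t\le T$.*

*Proof.* **Step 1: a sample with sufficiently negative $a_i$ has zero weight.** We show that
$$
w_{t+1}^i\le\big(2+a_i(t)/\Delta\big)_+
\qquad(1\le i\le n,\ \ T_1-1\le t<T).
\tag{8}
$$
The early phase gives this at $t=T_1-1$. At a later time it is trivial if $a_i(t)\ge-\Delta$. Otherwise the increment in (4) is at most $-\beta_0\Delta C_1\eta=-B\eta/\Delta$. Induction and Lemma 3 then give
$$
w_{t+1}^i\le\Big(2+\frac{a_i(t-1)-B\eta}{\Delta}\Big)_+\le\Big(2+\frac{a_i(t)}\Delta\Big)_+ .
$$
In particular, $a_i(t)\le-2\Delta$ forces $w_{t+1}^i=0$. Consequently $w_{t+1}^ia_i(t)\ge-2\Delta$ for every $i$.

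**Step 2: no $a_i$ increases until all are at most $\rho_0$.** Let $s\in[T_1,T)$ be the first time at which $a_k(s+1)>a_k(s)$ for some $k$. Up to time $s$, noisy samples have $a_i\le-5/6$, so (8) keeps their weights at zero. If there is no such $s$, we are done.

A sample with $a_i(s)>0$ has had $a_i>0$ since $T_1$. It is therefore clean, and (4) gives $w_{s+1}^i=1$. By (5), (6) and Step 1,
$$
0>\frac{a_k(s)-a_k(s+1)}\eta
=\sum_iG_{\xi,\theta_s}(x_k,x_i)\,w_{s+1}^ia_i(s)
\ge\tfrac34\gamma\max_i\big(a_i(s)\big)_+-2nM\Delta.
$$
Hence $a_i(s)\le\rho_0$ for all $i$.

**Step 3: the remaining motion is too small to restore a noisy weight.** One of the $n+1$ disjoint intervals $(R^p\rho_0,R^{p+1}\rho_0]$, $0\le p\le n$, contains none of the $n$ numbers $|a_i(s)|$. Call it $(\rho,R\rho]$, so that $\rho_0\le\rho\le1/2$. Put $I=\{i:|a_i(s)|\le\rho\}$. This set contains no noisy sample. By Step 2, every $i\notin I$ has $a_i(s)<-R\rho$.

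Let $s\le t<T$, and suppose $w_{s+1},\dots,w_t$ vanish outside $I$. This is vacuous at $t=s$. By (7), every prediction has changed by at most $M\Lambda\rho$ since time $s$. For $i\notin I$, it follows that
$$
a_i(t)\le-R\rho+M\Lambda\rho=-\rho\le-2\Delta.
$$
By (8), $w_{t+1}$ also vanishes outside $I$. Induction completes the proof. ∎

**Proof of part 2.** Set
$$
C=\frac4{3\gamma}\big(C_1+mM(B+2)\big)\ge1,
$$
and decrease $\widetilde\eta$ so that $C\widetilde\eta\le5/6$. The definition of $\omega_t$ and Lemma 3 give $r_j(\widehat\theta_t)\ge|r_j(\theta_t)|-2\omega_t-B\eta$. By (5),
$$
g_i(t)\ge\tfrac34\gamma\|u^v(\theta_t)\|_\infty-mM(2\omega_t+B\eta).
$$
Thus $g_i(t)\ge C_1\eta$ whenever $\|u^v(\theta_t)\|_\infty\ge C(\eta+\omega_t)$. This condition holds for $T_1<t<T_2$ by the definition of $T_2$. It also holds at $T_1$, where $\omega_t=0$ and $\|u^v\|_\infty\ge5/6$. Lemma 4 now shows that the noisy weights vanish through time $T_2$.

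Suppose Assumption 4 holds. If $\liminf_t\|u^v(\theta_t)\|_\infty\le\tau$, then (3) holds at some $t>T_1$, so $T_2<\infty$.

Otherwise the clean subset lies in the training set. Assume $T_2=\infty$. At each $t>T_1$, some $j$ has $|r_j(\theta_t)|>\eta+\omega_t$, and hence $r_j(\theta_t)>\eta$. The corresponding training sample has $a_i(t)>\eta$, so (4) gives $w_{t+1}^i\ge\min\{1,\beta C_1\eta^2\}$. Then $\mu_t$ has a positive lower bound independent of $t$, contradicting $\sum_t\mu_t\le\Lambda$.

In both cases $T_2$ is finite. Substituting $\omega_{T_2}\le\tau$ in (3) proves part 2. Part 3 asserts only the absence of a guarantee, and Proposition 1 supplies an example. ∎

## Appendix C. Proof of Proposition 1

**The instance.** Write $\operatorname{cas}z=\cos z+\sin z$, and take
$$
\psi(z)=\operatorname{cas}(3z)-2\operatorname{cas}(4z),\qquad\sigma=A\psi,
$$
with $A>0$ chosen below. Assumption 1 holds. For $d=L=1$, the limiting kernel is $K=1+A^2\chi$, where
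$$
\chi(x,x')=\mathbb E[\psi(Zx+Z')\psi(Zx'+Z')]
$$
and $Z,Z'$ are independent standard Gaussians. For centered jointly Gaussian $U,U'$, we have
$$
\mathbb E[\operatorname{cas}U\operatorname{cas}U']=\mathbb E\cos(U-U')=e^{-\operatorname{Var}(U-U')/2}.
$$
It follows that
$$
\chi(x,x)=5-4e^{-(1+x^2)/2},\qquad
\chi(0,x)=(1-2e^{-1/2})e^{-9x^2/2}+(4-2e^{-1/2})e^{-8x^2}.
$$

Since $2e^{-1/2}-1>1/5>4e^{-7/2}$, we have $\chi(0,1)<0$. The function $\chi(0,\cdot)$ is analytic and nonconstant. So there are $x_1,x_3\in(0,1]$ close to $1$ with
$$
\chi(0,x_1)<\chi(0,x_3)<0,\qquad\chi(x_1,x_3)>0.
$$
Put $x_2=0$. Give $x_1,x_3$ the true class $+1$ and $x_2$ the true class $-1$. Flip the label of sample 3, and use samples 1 and 2 as the clean subset.

Let $\Gamma_{ij}=y_i^*y_j^*K(x_i,x_j)$. As $A^2$ decreases to $1/|\chi(0,x_3)|$, the entry $\Gamma_{32}=\Gamma_{23}$ decreases to zero, while every other entry has a positive limit. Fix $A^2$ slightly above this value. Then all entries are positive, and
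$$
\Gamma_{11}>\Gamma_{22},\qquad\frac{\Gamma_{32}}{\Gamma_{31}}<\frac{\Gamma_{12}}{\Gamma_{11}}.
\tag{9}
$$
The three functions $(z,z')\mapsto\psi(zx_i+z')$ have disjoint frequency sets $\{\pm3(x_i,1),\pm4(x_i,1)\}$. They are linearly independent, so $\mathbf K$ and $\Gamma$ are positive definite. By Lemma 1, Assumptions 2 and 3 hold with probability tending to one, with $\gamma=\frac12\min_{i,j}\Gamma_{ij}$.

**The drift of the residual ratio.** Choose $\kappa$ strictly between the two ratios in (9), and put $p_i(z)=\Gamma_{i1}z+\Gamma_{i2}$. Then $p_3(-\kappa)<0$. Since $\Gamma_{12}^2<\Gamma_{11}\Gamma_{22}<\Gamma_{11}^2$, we also have $\kappa<1$ and $p_1,p_2>0$ on $[-\kappa,\infty)$.

The function
$$
F(q,w)=q\,p_2(wq)-p_1(wq)
$$
is therefore negative on $[-\kappa,0]\times[0,1]$. For $q\in[0,1]$,
$$
F(q,1)=-(\Gamma_{11}-\Gamma_{22})q-\Gamma_{12}(1-q^2)<0.
$$
By continuity and compactness, there are $\nu>0$ and $\bar q\in(1,2)$ such that $F\le-2\nu$ on
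$$
\big([-\kappa,0]\times[0,1]\big)\cup\big([0,\bar q]\times\{1\}\big).
$$
Put $c=\frac56e^{-12M/\nu}$.

**The trajectory.** By Lemma 1, we may take the kernel error $\epsilon$ in Appendix B as small as we wish. Below, $o(1)$ tends to zero with $\eta+\epsilon$, uniformly in time and in $\beta\ge\beta_0$. We fix $\epsilon$ and $\eta_0$ sufficiently small.

Let $t^*\le\infty$ be the first time after $T_1$ with $w_t^3>0$, and let $q(t)=a_1(t)/a_2(t)$. We prove by induction that, for $t=T_1+k<t^*$,
$$
\begin{gathered}
-\kappa\le q(t)\le\bar q-\nu\eta k,\qquad
a_2(t)\ge\tfrac56e^{-4M\eta k},\qquad
a_3(t)\le-\tfrac56+\tfrac19\nu\eta k,\\
w_t^2=1,\qquad w_t^1=1\ \text{ if }q(t)\ge0.
\end{gathered}
\tag{10}
$$
The early phase gives the case $k=0$, because $q(T_1)=1+o(1)$.

Suppose (10) holds at $t$, and write $q=q(t)$. The bounds on $q$ give $\eta k\le3/\nu$. Hence $a_2(t)\ge c$ and $a_3(t)\le-1/2$. By Lemma 3, all residuals are bounded and
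$$
g_i(t)=a_2(t)\big(p_i(q)+o(1)\big).
$$
In particular, $g_1(t)$ and $g_2(t)$ are positive. By (4), $w_{t+1}^2=1$, and $w:=w_{t+1}^1$ equals $1$ if $q\ge0$.

If $t+1<t^*$, then $w_{t+1}^3=0$. As $a_3(t)<0$, this forces $g_3(t)\ge0$, and so $p_3(q)\ge-o(1)$. Equation (6) becomes
$$
a_i(t+1)=a_i(t)-\eta a_2(t)\big(p_i(wq)+o(1)\big),\qquad i=1,2,3.
$$
This yields each remaining part of (10) at time $t+1$:

- Since $p_2(wq)\le3M$, we have $a_2(t+1)\ge e^{-4M\eta}a_2(t)$.
- Dividing the first equation by the second gives $q(t+1)=q+\eta(F(q,w)+o(1))\le q-\nu\eta$. In particular, $q(t+1)\ge0$ implies $q\ge0$, and hence $w=1$.
- We have $p_3(q(t+1))\ge-o(1)>p_3(-\kappa)$, so $q(t+1)>-\kappa$.
- Since $p_3(wq)\ge\min\{p_3(0),p_3(q)\}\ge-o(1)$, the value $a_3$ increases by at most $\nu\eta/9$.

This completes the induction. Because (10) forces $\eta k\le3/\nu$, the time $t^*$ is finite. Finally, (10) and the early phase give $\|u^v(\theta_t)\|_\infty\ge a_2(t)\ge c$ for every $t<t^*$. ∎
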